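\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\Nm}{\operatorname{Nm}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\GG}{\mathcal G}
\newcommand{\MM}{\mathcal M}
\newcommand{\KK}{\mathcal K}

\title{Geodesic partitions of minimal length and complex multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask for which $n$ a shortest partition of a closed orientable surface into $n$ equal areas has geodesic boundaries. There are infinitely many such $n$ exactly when the surface is a flat torus. We prove that they then have density zero if and only if the torus has complex multiplication. Thus on the square torus, and even on the hexagonal one, minimal partitions have curved sides for almost every $n$, while on almost every flat torus they are tilings by congruent hexagons for a positive proportion of $n$.
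\end{abstract}

\maketitle

\section{Introduction}

This article is about the shape of the cells in the shortest partitions of a surface into equal areas. Let $S$ be a smooth, closed, connected, orientable Riemannian surface of area $1$, and let
\[ L_n=\min\Big\{\tfrac12\sum_{i=1}^n\Per(\omega_i) : (\omega_i)\text{ is a partition of }S,\ |\omega_i|=1/n\Big\}.\]
The cells $\omega_i$ need not be connected. By Morgan's theorem \cite{morgan}, minimizers exist, and their boundaries consist of finitely many arcs of constant geodesic curvature meeting in threes at angles $2\pi/3$. We call a minimal partition \emph{geodesic} if all these arcs are geodesics. We denote by $\GG$ the set of $n$ for which some minimal partition is geodesic.

Bogosel and Oudet \cite{bo} computed minimal partitions of the sphere, of a torus of revolution and of surfaces of higher genus. They observe, using the Gauss-Bonnet formula, that a hexagonal cell on the sphere cannot have geodesic sides, and that geodesic cells occur there only for a few symmetric values such as $n=3,4,6,12$. We ask what replaces this list on another surface. Their observation extends to show that $\GG$ is finite unless $S$ is a flat torus. There the obstruction disappears, since for every $n$ there is a partition into congruent hexagons with straight sides and angles $2\pi/3$. The problem is to decide how often such a partition is the shortest one.

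Hales \cite{hales} proved that it is the shortest when the hexagons are regular, which requires a torus commensurable with the hexagonal one and special values of $n$. Caroccia and Maggi \cite{cm} proved stability of this minimizer, also under small changes of the metric, with constants depending on the number of cells. The case of three regions on any flat torus was solved in \cite{corneli}. Sheared hexagonal tilings serve as competitors for spectral partitions in \cite{bl}. Arithmetic effects are known for point configurations. Tisdell, Choksi and Lu \cite{tcl} bound the number of defects of optimal quantizers on the hexagonal torus in terms of gaps between integers of the form $a^2+ab+b^2$. Closest to our question, Muratov and Simon \cite{ms} find, for Wigner crystals on flat tori, particle numbers for which all minimizers are lattices and others for which none is. For the perimeter we know of no result on how often either case occurs.

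Let $S$ be a flat torus, similar to $\CC/(\Z+\tau\Z)$. It has \emph{complex multiplication} if its lattice is mapped into itself by multiplication by a non-real number, or equivalently if $\Re\tau$ and $|\tau|^2$ are both rational. Our main result is that \emph{$\GG$ is always infinite, and has density zero if and only if $S$ has complex multiplication.} More precisely:
\begin{itemize}
\item With complex multiplication, $\#(\GG\cap[1,X])\le C_\varepsilon X(\log X)^{-1/2+\varepsilon}$ for every $\varepsilon>0$. If $\tau\in\Q(\sqrt{-3})$ the exact order is $X/\sqrt{\log X}$ (Theorem \ref{cm}).
\item Without complex multiplication, $\GG$ has positive upper density. It has positive lower density for almost every $\tau$, and whenever $\tau$ is algebraic of degree greater than $2$ (Theorem \ref{noncm}).
\end{itemize}
For a rectangular torus with sides $a,b$, the density is therefore zero exactly when $(a/b)^2$ is rational.

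In Section 2 we compute the length of the best hexagonal partition as the solution of a Diophantine problem. In Section 3 we show that this partition is globally minimal when its shear is small enough, with a threshold uniform in $n$. In Section 4 we show that $k$ cells can be added or removed at a cost of order $\log|k|$. This gives $L_n^2=\sqrt{12}\,n+O(\log n)$ on every flat torus. Sections 5 and 6 contain the counting arguments.

\section{Geodesic partitions}

We call \emph{faces} the components of the complement of a graph in $S$. Constants, including those implied by $\ll$ and $\asymp$, may depend on $S$, and so may the meaning of ``large''. We always have $L_n\ll\sqrt n$. Indeed, one can take a grid of mesh $n^{-1/2}$ in local charts and assign its pieces to the cells one after another, making one extra cut each time a cell is full.

\begin{thm}
If $S$ is not flat, then $\GG$ is finite.
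\end{thm}

\emph{Proof:} Let $K$ be the Gauss curvature. A face $R$ with $N$ corners of a geodesic minimal partition satisfies
\begin{equation}\label{gb}
\int_RK=\frac\pi3\,(6\chi(R)-N).
\end{equation}
Since $|R|\le1/n$, this integral vanishes for large $n$. Choose a small geodesic disc $B(x,2r)$ on which $K\ne0$. It contains no face. At least $n|B(x,r)|$ faces meet $B(x,r)$, and each of them meets all the circles $\partial B(x,t)$ with $r<t<2r$. The coarea formula gives $L_n\ge rn|B(x,r)|$, which is false for large $n$. \hfill$\square$

\medskip
From now on $S=\CC/\Lambda$, where $\Lambda$ is $\Z+\tau\Z$ scaled to covolume $1$ and $\Im\tau>0$. Let $\rho=e^{2\pi i/3}$ and let $H$ be $\Z[\rho]$ scaled to covolume $1$. Let $\MM$ be the lattice, of rank $4$, of real linear maps $M:\CC\to\CC$ with $M\Lambda\subset H$. We write any real linear map as
\[ Mz=M_+z+M_-\bar z,\qquad\text{so that}\qquad\det M=|M_+|^2-|M_-|^2.\]
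The determinant is an integer on $\MM$. With $\kappa=12^{1/4}$, we define $\mu_n$ and the \emph{excess} $E_n$ by
\[ \mu_n=\min\{|M_-|^2: M\in\MM,\ \det M=n\},\qquad L_n=\kappa\sqrt{n+E_n}.\]

A \emph{honeycomb} is a trivalent graph in $S$ whose faces are discs with six sides, possibly curved. Making the triangles of its dual equilateral produces a flat torus. Hence the lift of a honeycomb to $\CC$ is isomorphic, preserving orientation, to the regular hexagonal tiling with translation lattice $H$. Under this isomorphism $\Lambda$ acts by translations, through a map $M\in\MM$ which we call a \emph{type} of the honeycomb. The number of faces is $\det M$. The next lemma is the classical calibration of Steiner networks.

\begin{lem}\label{calib}
A honeycomb of type $M$ has length at least $\kappa|M_+|$, with equality if and only if its edges are segments meeting at angles $2\pi/3$. If $M$ attains $\mu_n$, equality holds for a honeycomb of type $M$ whose faces are $n$ translates of a convex hexagon. In particular $E_n\le\mu_n$.
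\end{lem}

\emph{Proof:} Orient the edges of the regular tiling from one class of its bipartition to the other. They have length $\kappa/3$, and their unit directions $t_e$ take three values $t,\rho t,\rho^2t$. The map $\psi$ sending its vertices to those of the lifted honeycomb is the sum of $M^{-1}$ and a periodic map. Summing over the edges in one period, we get
\begin{equation}\label{maxwell}
\sum_e\bar t_e\,\big(\psi(e^+)-\psi(e^-)\big)=\overline{M_+}\,\kappa .
\end{equation}
Indeed, the periodic part contributes nothing since $1+\rho+\rho^2=0$. The antilinear part of $M^{-1}$ contributes nothing for the same reason, and $(M^{-1})_+=\overline{M_+}/\det M$. The inequality follows. Equality holds exactly when the edges are segments whose directions are obtained from the $t_e$ by one rotation, which is then the argument of $\overline{M_+}$.

Suppose $M$ attains $\mu_n$, and take the image under $M^{-1}$ of an equilateral triangle which generates $H$. The sum of the squares of its sides is proportional to $n+2|M_-|^2$. This triangle is not obtuse. Otherwise, replacing its longest side by the other diagonal of the parallelogram on the two remaining sides would give a better $M$. Join its Fermat point to its vertices and translate this figure by the lattice $M^{-1}H\supset\Lambda$. This is the required honeycomb. \hfill$\square$

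\medskip
We call the partition just constructed a \emph{lattice honeycomb}. To show that there are no other candidates we slide edges parallel to themselves, as is done for three regions in \cite{corneli}.

\begin{thm}\label{structure}
For large $n$, every geodesic minimal partition is a translate of a lattice honeycomb, and $n\in\GG$ if and only if $E_n=\mu_n$. If $n\notin\GG$, every minimal partition has a cell which is not a disc with six sides.
\end{thm}

\emph{Proof:} By \eqref{gb}, each face of a geodesic minimal partition is a hexagon or an annulus bounded by closed geodesics. The neighbours of an annulus are annuli. So if there is one annulus, all faces are annuli and $L_n\gg n$, which is false. We therefore have a honeycomb, with $m\ge n$ faces.

For $a\in\R^m$ with zero sum, move each edge between faces $i$ and $j$ parallel to itself by $a_i-a_j$ towards $j$. The three lines at a vertex remain concurrent. The edge lengths $\ell_e(a)$ are affine in $a$, and their sum is constant by \eqref{maxwell}. The areas $A_i(a)$ of the faces are quadratic, with
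\begin{equation}\label{lap}
dA_i=\sum_{e=ij}\ell_e(a)\,(da_i-da_j).
\end{equation}
While all $\ell_e$ are positive we still have a honeycomb, and the graph Laplacian \eqref{lap} is invertible on vectors with zero sum. In particular $a\mapsto(\ell_e)$ is injective, so the set $\{a:\ell_e(a)\ge0\text{ for all }e\}$ is compact.

Suppose that a cell contains two faces. Maximize the area of one of them over this compact set, keeping the areas of all cells fixed. By \eqref{lap}, some $\ell_e$ vanishes at the maximum. The resulting partition has its boundary in the union of the edges, whose lengths add up to $L_n$. Hence it is minimal, the edges do not overlap, and they all belong to its boundary.

In the lifted graph, let $Z$ be a connected component of the union of the vanishing edges. It is finite, because vertices differing by a nonzero period have different positions. It meets at least four zigzag paths of the hexagonal graph. Each of these leaves $Z$ in both directions, and each edge lies on two zigzags. So at least four edges of positive length issue from one point, contrary to Morgan's theorem. Thus $m=n$.

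By Lemma \ref{calib} the type $M$ attains $\mu_n$, and $E_n=\mu_n$. The lattice honeycomb of type $M$ has the same edge directions as ours. The normal displacements from one to the other add up to zero around each vertex. They therefore have the form $a_i-a_j$ on the lift, and after a translation $a$ is periodic. Since $0=A(a)-A(0)=dA_{a/2}(a)$, the function $a$ is constant and the two honeycombs coincide.

Conversely, if $E_n=\mu_n$ a lattice honeycomb is minimal. Finally, if all the cells of a minimal partition are discs with six sides, Lemma \ref{calib} gives $E_n\ge\mu_n$, so that $n\in\GG$. \hfill$\square$

\section{Optimality of slightly sheared honeycombs}

Consider a closed piecewise smooth plane curve, divided into edges by $N\ge2$ marked points, not necessarily distinct. Let $x_e$ be the signed area between the edge $e$ and its chord, and let $\sigma(x)$ be the truncation of $x$ to $[-\frac12,\frac12]$. For $\alpha\le1$ put
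\[ \Delta=\sum_e\big(|e|+\kappa\,\sigma(x_e)\big)+0.0505\,(N-6)-2\kappa\alpha,\qquad a(N)=\frac{4\pi}{\kappa^2N^2}.\]
The hexagonal isoperimetric inequality \cite[Theorem 4]{hales} states that if the curve has signed area $A\ge a(N)$ and $\alpha=\min(1,A)$, then $\Delta\ge0$. Equality holds only for the regular hexagon of area $1$, marked at its six corners. We also note that Dido's inequality $|x_e|\le|e|^2/2\pi$ and the bound $|\sigma(x)|\le\sqrt{|x|/2}$ give
\begin{equation}\label{dido}
|e|+\kappa\,\sigma(x_e)\ge0.47\,|e|.
\end{equation}

\begin{lem}\label{gaplem}
There is $\eta\in(0,0.3)$ with the following property. If $(1+\eta)^{-2}a(N)\le\alpha\le\min(1,A)$, then $\Delta\ge0$. Moreover $\Delta\ge\eta$, unless $N=6$ and $\alpha>1/2$.
\end{lem}

\emph{Proof:} The case $N=6$, $\alpha>1/2$ follows from Hales' inequality. Suppose that for a sequence $\eta\to0$ there are curves outside this case with $\Delta<\eta$. By \eqref{dido} their lengths and the numbers $N$ are bounded. Replace each edge by a circular arc with the same endpoints and the same $x_e$. This preserves $A$ and does not increase $\Delta$. After translations, a subsequence converges to a curve with $a(N)\le\alpha\le\min(1,A)$ and $\Delta\le0$. The equality case forces $N=6$ and $\alpha=1$, a contradiction. \hfill$\square$

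\begin{thm}\label{gap}
There is an absolute constant $\delta>0$ such that, if $n$ is large and $E_n<\delta$, then every minimal partition is geodesic. In particular $E_n\ge0$ for large $n$, every large $n$ with $\mu_n<\delta$ belongs to $\GG$, and $\GG$ is infinite.
\end{thm}

\emph{Proof:} Take $\delta=\eta/2$ and scale the torus to area $n$. The boundary $\Gamma_0$ of a minimal partition has length $\kappa\sqrt{n(n+E_n)}<\kappa n+\delta$. We remove small faces as in \cite[Remark 2.7]{hales}, with a slightly larger weight on the area so as to control how much is removed.

Consider a subgraph $\Gamma$ of $\Gamma_0$ together with a selection of faces of $\Gamma_0$, at most one in each face $R$ of $\Gamma$. Let $\alpha_R\in[0,1]$ be the area selected in $R$. Among these finitely many choices, minimize $|\Gamma|-(1+\eta)\kappa\sum\alpha_R$. Comparison with $\Gamma_0$, with all faces selected, gives
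\begin{equation}\label{pop}
|\Gamma|-\kappa\sum\alpha_R+\eta\kappa\Big(n-\sum\alpha_R\Big)<\delta .
\end{equation}
In particular $\sum\alpha_R\gg n$.

Every edge of $\Gamma$ separates two different faces, since otherwise we could delete it. So there are no vertices of degree one, and we merge edges at vertices of degree two. Deleting an edge $e$ of $R$ and giving up the selection in $R$ shows that
\begin{equation}\label{short}
|e|\le(1+\eta)\kappa\,\alpha_R .
\end{equation}
No edge is a closed curve. Indeed, for large $n$ it would be contractible, so it would enclose an adjacent face $R$ and have length at least $2\sqrt{\pi\alpha_R}$, contrary to \eqref{short}. Thus $\Gamma$ is trivalent, and each face is bounded by disjoint simple cycles, each with at least two vertices. Let $N_R$ be the number of edges of $R$, oriented as its boundary, and put
\[ \Delta_R=\sum_{e\subset\partial R}\big(|e|+\kappa\,\sigma(x_e)\big)+0.0505\,(N_R-6\chi(R))-2\kappa\alpha_R .\]
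When we sum over $R$ the terms $\sigma(x_e)$ cancel in pairs, and $\sum(N_R-6\chi(R))=0$ by Euler's formula. So \eqref{pop} becomes
\begin{equation}\label{sumdelta}
\sum\Delta_R+2\eta\kappa\Big(n-\sum\alpha_R\Big)<\eta .
\end{equation}

If $\Per(R)\ge11$ then $\Delta_R>1$ by \eqref{dido}. Otherwise the boundary cycles of $R$ are contractible and bound discs of total area less than $10$. If $R$ lay outside all these discs, they would contain all other faces, and $\sum\alpha_R$ would be less than $11$. Hence $R$ is a disc, possibly with holes. By \eqref{dido} each hole adds at least $6\times0.0505>\eta$ to $\Delta_R$. If the outer cycle has $N$ edges, then \eqref{short} and the isoperimetric inequality give $4\pi\alpha_R\le(N(1+\eta)\kappa\alpha_R)^2$. This is the hypothesis of Lemma \ref{gaplem}.

In all cases $\Delta_R\ge0$, and $\Delta_R\ge\eta$ unless $R$ is a disc with six sides and $\alpha_R>1/2$. By \eqref{sumdelta} all faces are of this last kind, and $n-\sum\alpha_R<1$. Each cell then contains exactly one selected face, so $\Gamma$ is a honeycomb with $n$ faces. Lemma \ref{calib} yields
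\[ |\Gamma_0|\ge|\Gamma|\ge\kappa\sqrt{n(n+\mu_n)}\ge|\Gamma_0| .\]
Thus $\Gamma=\Gamma_0$, its edges are straight, and $E_n=\mu_n\ge0$.

Finally, by Minkowski's theorem infinitely many $M\in\MM$ satisfy $|M_-|^2<\delta$. Their determinants are unbounded, so $\GG$ is infinite. \hfill$\square$

\section{Changing the number of cells}

To beat a strongly sheared honeycomb we start from a good one with the wrong number of cells and insert a pair of dislocations. The logarithmic energy of such a pair is classical in elasticity \cite{hl}. Here we need a construction which keeps the areas exactly equal and which does not multiply the initial excess by a constant.

\begin{thm}\label{disloc}
For every $C_0$ there is $C$ such that, if $m$ is large and the integer $k\neq0$ satisfies $(1+\mu_m)|k|\le C_0\sqrt m$, then
\[ E_{m+k}\le\mu_m+C\log(2+|k|).\]
\end{thm}

\emph{Proof:} Put $n=m+k$ and scale the torus to area $m$. A lattice honeycomb with $m$ cells consists of the translates of an open hexagon $Q$ of area $1$ by a lattice $\Lambda'$ containing the periods of the torus. We have $\Per(Q)=2\kappa\sqrt{1+\mu_m/m}$, and the sides of $Q$ have lengths $\kappa/3+O(\varepsilon)$, where $\varepsilon=\sqrt{\mu_m/m}$. Choose orthonormal coordinates $(x,y)$ such that $(b,0)\in\Lambda'$ with $b\asymp1$.

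Let $G$ be the Green function of the torus, $G_{xx}+G_{yy}=1/m-\delta_0$. By scaling, $|\nabla^jG|\ll\dist(\cdot,0)^{-j}$ for $j=1,2,3$. Let $z_1=(0,k/b)$ and define
\[ \psi(x,y)=b\int_0^{k/b}G(x,y-t)\,dt,\qquad u=\psi_x,\qquad w=-\psi_y=b\big(G(\cdot-z_1)-G\big).\]
Off the image in the torus of the segment $[0,z_1]$, the Laplacian of $\psi$ equals $k/m$. Therefore
\begin{equation}\label{cr}
u_x=\frac km+w_y,\qquad u_y=-w_x .
\end{equation}
Across the segment, which may wrap around the torus, $u$ jumps by an integer multiple of $b$. So $u$ is a smooth function with values in $\R/b\Z$ away from $0$ and $z_1$. Let $r$ be the distance to these two points and let $\phi=r^{-1}\min(1,|k|/r)$. Since $r,|k|\ll\sqrt m$, we have $|k|/m\ll\phi$. The bounds on $G$ and \eqref{cr} then give
\[ |\nabla u|+|\nabla w|\ll\phi,\qquad|\nabla^2u|+|\nabla^2w|\ll\phi/r .\]

Fix a large constant $R$. By smoothing $G$ in $B(0,R)$ we obtain a function $\tilde w$ with $|\nabla\tilde w|\ll1/R$, equal to $w$ on $\{r>R\}$. Define
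\[ \Phi(x,y)=(x+u,\,y),\qquad\Psi(x,y)=\Big(x,\,y+\frac mn\tilde w\Big).\]
Then $\Psi$ is a diffeomorphism of the torus, and $\Phi$ is a well defined local diffeomorphism from $\{r>R\}$ to $\CC/\Lambda'$. Both differentials are within $O(1/R)$ of the identity. By \eqref{cr},
\[ \det D\Phi=\frac nm+w_y=\frac nm\det D\Psi .\]

Each component of $\Phi^{-1}(Q)$ which meets $\{r>2R\}$ has bounded diameter and is mapped diffeomorphically onto $Q$. Its image under $\Psi$ has the form $h(Q)$, where $h$ is a branch of $\Psi\circ\Phi^{-1}$, and has area exactly $m/n$. We take these disjoint sets as cells. Up to a null set, the rest of the torus lies in two discs of bounded radius. It has bounded perimeter, and its area is necessarily an integer multiple of $m/n$. We cut it into the remaining cells with a bounded number of chords.

It remains to estimate $\Per(h(Q))$. Write $\sqrt{n/m}\,Dh=I+B$ and let $B_0$ be the value of $B$ at a point of $Q$. Then $B_0=O(\phi)$ and $B-B_0=O(\phi/r)$ on $Q$. Since $\phi^2\le\phi/r$, for a unit vector $t$ we have
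\[ |(I+B)t|=1+t\cdot B_0t+O(\phi/r).\]
The sum of $t\cdot B_0t$ over the three directions of the sides of $Q$ is $\frac32\operatorname{tr}B_0$. This is $O(\phi^2)$, because $\det(I+B_0)=1$. Hence
\[ \sqrt{n/m}\,\Per(h(Q))\le\Per(Q)+O(\phi/r+\varepsilon\phi).\]
Using $\phi\le|k|^{1/2}r^{-3/2}$ in the second term, the sum of these errors over all cells is
\[ \ll\int_{\{r>R\}}\Big(\frac\phi r+\varepsilon\phi\Big)\ll\log(2+|k|)+\Big(\frac{\mu_m|k|}{\sqrt m}\Big)^{1/2}\ll\log(2+|k|).\]
Therefore $\sqrt n\,L_n\le n\kappa\sqrt{1+\mu_m/m}+O(\log(2+|k|))$. Squaring gives $E_n\le\mu_mn/m+O(\log(2+|k|))$, and $\mu_m|k|/m$ is bounded. \hfill$\square$

\medskip
Given $n$, choose $M\in\MM$ at bounded distance from the map $z\mapsto\sqrt n\,z$. Then $m=\det M=n+O(\sqrt n)$ and $\mu_m\ll1$. So for all large $n$,
\begin{equation}\label{log}
0\le E_n\ll\log n .
\end{equation}
In particular $\mu_n\ll\log n$ for large $n\in\GG$. Applying Theorem \ref{disloc} in both directions, we deduce that for large $n$
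\begin{equation}\label{lip}
|\mu_{n+k}-\mu_n|\ll\log(2+k)\qquad\text{if }n,n+k\in\GG\text{ and }0<k\le\log n .
\end{equation}

\section{Counting in the case of complex multiplication}

Suppose that $a\tau^2+b\tau+c=0$ with integers $a>0,b,c$, and put $\theta=\sqrt{3(4ac-b^2)}$. Up to the scaling of the two lattices, a map $M\in\MM$ is given by the images $q,p\in\Z[\rho]$ of $1,\tau$. Solving for $M_\pm$ we find
\begin{equation}\label{pq}
\theta|M_+|^2=a|p-q\bar\tau|^2,\qquad\theta|M_-|^2=a|p-q\tau|^2 .
\end{equation}
The sum of these two quantities is the integer $N=2a|p|^2+2b\Re(p\bar q)+2c|q|^2$. If $\det M=n$, then
\begin{equation}\label{norm}
N^2-\theta^2n^2=|2(ap^2+bpq+cq^2)|^2 .
\end{equation}
Constraints of this kind are familiar from the work of Gross and Zagier \cite{gz}. We call the integers $|\zeta|^2$, $\zeta\in\Z[\rho]$, \emph{Eisenstein norms}. A prime $\ell\equiv2\pmod3$ cannot divide such a number exactly once. By the theorem of Landau and Bernays \cite{bernays}, there are $\asymp X/\sqrt{\log X}$ of them up to $X$.

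In general \eqref{norm} saves only a factor $\sqrt{\log n}$, while \eqref{log} leaves about $\log n$ possible values of $N$. We therefore use \eqref{lip} to sieve several nearby elements of $\GG$ at once.

\begin{thm}\label{cm}
If $S$ has complex multiplication, then for every $\varepsilon>0$
\[ \#(\GG\cap[1,X])\ll_\varepsilon X(\log X)^{-1/2+\varepsilon}.\]
If $\tau\in\Q(\rho)$, then $\#(\GG\cap[1,X])\asymp X/\sqrt{\log X}$ for large $X$.
\end{thm}

\emph{Proof:} Suppose first that $\tau\in\Q(\rho)$. By \eqref{pq}, the conditions $M_+=0$ and $M_-=0$ each define a sublattice of $\MM$ of rank two. In particular the values of $M_-$ form a lattice in $\CC$. Let $n\in\GG$ be large and let $M$ attain $\mu_n$. By subtracting an antilinear element of $\MM$, we obtain $M'$ with $M'_+=M_+$ and $|M'_-|\ll1$. Then $m=\det M'=n+\mu_n+O(1)$ and $\mu_m\ll1$. By \eqref{log} and Theorem \ref{disloc},
\[ \mu_n=E_n\ll\log(2+\mu_n).\]
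So $\mu_n$ is bounded, and takes only finitely many values, for $n\in\GG$. Since $a\bar\tau\in\Z[\rho]$, the number $a\theta(n+\mu_n)=|ap-aq\bar\tau|^2$ is an Eisenstein norm. This gives the upper bound. Conversely, let $M_0\in\MM$ be nonzero and complex linear. Then $\mu_n=0$ for all $n=|\zeta|^2\det M_0$ with $\zeta\in\Z[\rho]\setminus\{0\}$, and Theorem \ref{gap} gives the lower bound.

Suppose now that $\tau\notin\Q(\rho)$, so that $\theta$ is irrational. For $\xi\in\Z[\theta]$ let $\xi'$ be its conjugate and $\Nm\xi=\xi\xi'$. For $n\in\GG\cap[X,2X]$ take $M$ attaining $\mu_n$ and put $\xi_n=N+\theta n$. By \eqref{norm}, $\Nm\xi_n$ is an Eisenstein norm, and
\[ \xi_n=2\theta(n+\mu_n)\ll X,\qquad0\le\xi_n'=2\theta\mu_n\ll\log X .\]

Assume $\varepsilon<1/2$, fix an integer $j\ge2/\varepsilon$ and put $J=(\log X)^{1/2-\varepsilon}$. All but $O(jX/J)$ elements $n$ of $\GG\cap[X,2X]$ begin a sequence $n=n_1<\dots<n_j\le n+J$ in this set. The differences $\zeta_i=\xi_{n_i}-\xi_n$ are distinct, and by \eqref{lip} they satisfy $|\zeta_i|\ll J$ and $|\zeta_i'|\ll\log J$. Thus there are $O((J\log J)^{j-1})$ possible tuples $(\zeta_i)$.

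Fix one tuple. We count the $\xi\in\Z[\theta]$ with $|\xi|\ll X$ and $|\xi'|\ll\log X$ for which all the $\Nm(\xi+\zeta_i)$ are Eisenstein norms. Multiplying $\xi$ and the $\zeta_i$ by a suitable unit of norm $1$ places $\xi$ in a square of side $Z\asymp\sqrt{X\log X}$, and changes no norms.

The primes $\ell\equiv2\pmod3$ for which $\theta^2$ is a nonzero square modulo $\ell$ have density $1/4$. Modulo such a prime, $\Nm(\xi+\zeta_i)=0$ defines two lines. If $\ell>(\log X)^2$ these $2j$ lines are distinct, since $0<|\Nm(\zeta_i-\zeta_{i'})|<\ell$ for $i\ne i'$. As $\ell$ cannot divide any $\Nm(\xi+\zeta_i)$ exactly once, $\xi$ avoids a proportion $2j/\ell+O(\ell^{-2})$ of the classes modulo $\ell^2$. For $d\le Z^{1/10}$, any union of classes modulo $d^2$ has the expected number of points in the square, up to an error $O(Zd^2)$. The upper bound sieve \cite[Lemma 6.3]{ik}, with the above primes between $(\log X)^2$ and $Z^{1/10}$, shows that the number of $\xi$ is
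\[ \ll Z^2\prod_\ell\Big(1-\frac{2j}\ell\Big)\ll X\log X\,\Big(\frac{\log\log X}{\log X}\Big)^{j/2}.\]
The sum over all tuples is at most $X(\log X)^{1-j\varepsilon+o(1)}\ll X/J$. Hence $\#(\GG\cap[X,2X])\ll X/J$, and we conclude by summing over dyadic intervals. \hfill$\square$

\section{Counting - general tori}

By Theorem \ref{gap}, it is enough to show that the determinant takes many different values on the maps with small $M_-$. If $\det M=\det M'$, then $M-M'$ and $M+M'$ are orthogonal for the form
\[ \langle U,W\rangle=2\Re\big(U_+\overline{W_+}-U_-\overline{W_-}\big),\]
which is integral and unimodular on $\MM$. We therefore count orthogonal pairs. As in the work of Eskin, Margulis and Mozes \cite{emm} on forms of signature $(2,2)$, certain rational planes need separate treatment. Here they come from almost antilinear endomorphisms of $\Lambda$.

Let $\mathcal T$ be the lattice, of rank $3$, of real linear endomorphisms $g$ of $\Lambda$ with trace zero. For these, $g_+$ is purely imaginary. Given a large parameter $Y$, we put
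\[ \|U\|=\max(|U_+|/Y,\,|U_-|)\quad(U\in\MM),\qquad[g]=\max(|g_-|,\,Y|g_+|)\quad(g\in\mathcal T).\]
Let $\lambda_1\le\lambda_2\le\lambda_3$ be the successive minima of $[\,\cdot\,]$ on $\mathcal T$. Then $\lambda_1\gg1$, and $\lambda_1\lambda_2\lambda_3\asymp Y$ by Minkowski's second theorem. We shall often use the standard fact that a lattice with successive minima $\nu_i$ has $\asymp\prod\max(1,t/\nu_i)$ points of norm at most $t$. In particular, if the lattice points of a symmetric convex body span the space, their number is comparable to its volume divided by the covolume.

We call $\tau$ \emph{Diophantine} if there is $A$ such that
\[ \max\big(\dist(q\Re\tau,\Z),\,\dist(q|\tau|^2,\Z)\big)\ge q^{-A}\qquad\text{for all integers }q\ge2 .\]
This holds for almost every $\tau$. By Liouville's theorem it holds for every algebraic $\tau$ of degree greater than $2$. The first part of the next proof is a standard argument of parametric geometry of numbers \cite{ss}.

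\begin{lem}\label{scales}
If $S$ has no complex multiplication, there is $c\in(0,1/3)$ such that
\begin{equation}\label{good}
\lambda_2\ge Y^c
\end{equation}
for arbitrarily large $Y$. If $\tau$ is Diophantine, $c$ can be chosen so that \eqref{good} holds for all large $Y$.
\end{lem}

\emph{Proof:} If $\lambda_2=\lambda_3$ then $\lambda_2\gg Y^{1/3}$. Suppose instead that $\lambda_2<\lambda_3$ for all large $Y$. The plane $\Pi$ spanned by the $g\in\mathcal T$ with $[g]\le\lambda_2$ is then locally constant in $Y$, hence constant. If $g_+$ did not vanish identically on $\Pi$, the unit ball of $\Pi$ would have area $O(1/Y)$. This would give $\lambda_1\lambda_2\gg Y$, whereas $\lambda_1\lambda_2\ll Y^{2/3}$. So $\Lambda$ has two independent antilinear endomorphisms. Their product is multiplication by a non-real number, a contradiction.

In suitable integer coordinates $x$ on $\mathcal T$, the number $g_+$ is a fixed nonzero multiple of $x\cdot v$, where $v=(1,2\Re\tau,|\tau|^2)$. If \eqref{good} fails, the cross product of two independent short vectors is a nonzero $z\in\Z^3$ with $|z|\ll Y^{2c}$ and $|z\times v|\ll Y^{2c-1}$. For large $Y$ we have $z_1\ne0$, and $q=2|z_1|$ violates the Diophantine condition if $2c(A+1)<1$. \hfill$\square$

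\medskip
Let $6r(m)$ be the number of $\zeta\in\Z[\rho]$ with $|\zeta|^2=m$. The function $r$ is multiplicative and bounded by the divisor function, and $r(\ell)=1+(\frac\ell3)$ for primes $\ell$. Fix $t_0>0$, independent of $Y$, so small that $\det g<0$ for all nonzero $g\in\mathcal T$ with $|g_+|\le t_0$.

We need the following case of a theorem of Chan, Koymans, Pagano and Sofos \cite[Theorem 1.9]{ckps}. Let $h\geq0$ be multiplicative, with $h(\ell)=1/\ell$ and $h(\ell^e)\le2\ell^{-e}$, and fix $\gamma\in(0,1)$. Suppose that a finite family of positive integers $m_i\ll V^2$ contains $h(d)V+O(V^{1-\gamma})$ multiples of $d$, for each $d\le V^\gamma$. Then
\begin{equation}\label{ckps}
\sum_ir(m_i)\ll V\prod_{\ell\le V}(1-h(\ell))\sum_{d\le V}r(d)h(d)\ll V,
\end{equation}
where the last step follows from Mertens' estimates.

\begin{lem}\label{rsum}
If \eqref{good} holds, then $\displaystyle\sum_{0<[g]\le t_0Y}\frac{r(-\det g)}{[g]^2}\ll1$.
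\end{lem}

\emph{Proof:} We have $r(-\det g)\ll_\varepsilon[g]^\varepsilon$, so the multiples of a shortest vector contribute $O(1)$. All other $g$ satisfy $[g]\ge\lambda_2$, and we group them in dyadic ranges $s/2<[g]\le s$. For $\lambda_2\le s\le Y^{1-c/2}$, the number of $g$ in a range is
\[ \ll\frac{s^2}{\lambda_1\lambda_2}+\frac{s^3}Y\ll s^2Y^{-c/2}.\]
By the divisor bound, these ranges contribute $O(1)$ in total.

Now let $Y^{1-c/2}\le s\le t_0Y$. Let $V\asymp s^3/Y$ be the volume of $\{[g]\le s\}$ divided by the covolume of $\mathcal T$, so that $Y\ll V\ll Y^2$. The lattice has a basis of norm $O(\lambda_3)$, and $\lambda_3\ll Y^{1-c}\le sY^{-c/2}$. Hence for $d\le Y^{c/4}$, each class modulo $d$ has $Vd^{-3}(1+O(Y^{-c/4}))$ points in this body.

In matrix entries, $-\det g=x^2+yz$. Let $h(d)$ be the density of zeros of this form modulo $d$. Separating primitive from imprimitive zeros gives $h(\ell)=1/\ell$, and for $e\ge2$
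\[ h(\ell^e)=(1-\ell^{-2})\ell^{-e}+\ell^{-3}h(\ell^{e-2})\le2\ell^{-e}.\]
So \eqref{ckps} applies, and the range contributes $O(V/s^2)=O(s/Y)$. The sum of these bounds over dyadic $s\le t_0Y$ is $O(1)$. \hfill$\square$

\begin{lem}\label{pairs}
Let $\KK=\{U\in\MM:\|U\|\le1\}$. If \eqref{good} holds, there are $O(Y^2)$ pairs $(U,W)\in\KK^2$ with $\langle U,W\rangle=0$.
\end{lem}

\emph{Proof:} For $s\ge1$, the set $\KK$ has $O(s^2)$ elements with $|U_+|\le s$. In particular $\#\KK\ll Y^2$. We may therefore ignore the pairs which involve one of the $O(1)$ elements with $|U_+|\le|U_-|$. Let $\KK'$ be the set of the other elements. On $\KK'$ we have $|U_+|\gg1$, and so
\begin{equation}\label{m1}
\sum_{U\in\KK'}(Y/|U_+|)^p\ll Y^2\qquad(0<p<2).
\end{equation}

\emph{Short vectors.} We write maps as pairs $(U_+,U_-)$. Composition is given by $(a,b)(a',b')=(aa'+b\bar b',\,ab'+b\bar a')$. The adjugate of $U=(a,b)$ is $U^*=(\bar a,-b)$, and it maps $H$ into $\Lambda$ when $U\in\MM$.

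Multiplication by $\rho$ preserves $\MM$ and $\|\cdot\|$. So the successive minima are $\nu_1,\nu_1,\nu_2,\nu_2$, with $\nu_1\nu_2\asymp1/Y$. Let $U=(a,b)$ have norm $\nu_1\ll Y^{-1/2}$. For large $Y$ it is invertible, since $b$ is small and $|a|\gg1$. For $\beta\in\{1,\rho\}$ the maps
\[ U^*\,(0,\beta)\,U=\big(2i\Im(\beta\bar a\bar b),\ \beta\bar a^2-\bar\beta b^2\big)\]
are independent elements of $\mathcal T$, of norm at most $2Y^2\nu_1^2\ll\nu_2^{-2}$. By \eqref{good}, $\nu_2^2\ll Y^{-c}$. Since $\nu_1\gg1/Y$, for $\nu_1\le t\le1$ the number of $U$ with $\|U\|\le t$ is
\[ \ll t^2Y^2\max(t,\nu_2)^2\ll t^{2+c}Y^2 .\]
Thus $\sum_{\KK'}\|U\|^{-p}\ll Y^2$ for $0<p<2+c$. Together with \eqref{m1} and H\"older's inequality, this gives
\begin{equation}\label{m2}
\sum_{U\in\KK'}\frac1{\|U\|^2}\le\sum_{U\in\KK'}\frac1{\|U\|}\,\frac Y{|U_+|}\ll Y^2 .
\end{equation}

\emph{Ordinary vectors.} Call a primitive $U\in\KK'$ \emph{ordinary} if at most $CY/|U_+|$ elements of $\KK$ are orthogonal to it, where $C$ is a large constant. A primitive $U$ has $O(1/\|U\|)$ multiples in $\KK$. So by \eqref{m2}, the multiples of ordinary vectors belong to $O(Y^2)$ orthogonal pairs.

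Let $d(U)$ be the dimension of the span of $U^\perp\cap\KK$. The pairs with $d(U)=d(W)=1$ define a matching between lines. Their number is $O(Y^2)$, by \eqref{m2} and the inequality $2\|U\|^{-1}\|W\|^{-1}\le\|U\|^{-2}+\|W\|^{-2}$.

A primitive $U\in\KK'$ with $d(U)=3$ is ordinary. Indeed, by unimodularity the lattice $U^\perp\cap\MM$ has Euclidean covolume $\asymp|U_+|$. Since $|U_-|<|U_+|$, the hyperplane $U^\perp$ meets the unit ball of $\|\cdot\|$ in a set of volume $O(Y)$. By symmetry, it remains to treat the primitive $U\in\KK'$ with $d(U)=2$ which are not ordinary.

\emph{Exceptional planes.} For such a $U$, let $L$ be the primitive sublattice of rank two which contains $U^\perp\cap\KK$, with basis $W_1=(a,b)$, $W_2=(a',b')$. In real coordinates $W_1\wedge W_2$ has six components. Two of them are $P_+=\Im(\bar aa')$ and $P_-=\Im(\bar bb')$. Let $R$ be the Euclidean norm of the four mixed ones. After the first complex coordinate is divided by $Y$, the covolume of $L$ is
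\[ v=\big(P_+^2/Y^4+R^2/Y^2+P_-^2\big)^{1/2},\]
and $\#(L\cap\KK)\ll1/v$. Since $U$ is not ordinary, we have
\begin{equation}\label{small}
v\le\frac{vY}{|U_+|}\ll\frac1C .
\end{equation}
The relations $\langle U,W_i\rangle=0$ express the components of $a,a'$ along $U_+$ in terms of $b,b'$. Substituting them in $P_+$ gives $|P_+|\le R|U_-|/|U_+|\le vY/|U_+|$. Also $|P_-|\le v$.

Now consider
\begin{align*}
f&=W_1W_2^*-W_2W_1^*=\big(2i(P_--P_+),\ 2(ba'-ab')\big),\\
g&=W_1^*W_2-W_2^*W_1=\big(2i(P_-+P_+),\ 2(\bar ab'-b\bar a')\big).
\end{align*}
Then $f$ is an endomorphism of $H$ and $g\in\mathcal T$. Expanding shows that $\det f=\det g$. The pair $(f,g)$ determines $W_1\wedge W_2$, and hence $L$.

Formula \eqref{pq} for the hexagonal torus shows that $3|f_+|^2$ is an integer. For $C$ large, \eqref{small} therefore forces $f_+=0$. Thus $P_+=P_-$, and
\begin{equation}\label{fg}
f_-\in\Z[\rho],\qquad|f_-|^2=-\det g,\qquad0<[g]\ll vY .
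\end{equation}
Here $g\ne0$, because $g=0$ would imply $f=0$. By \eqref{small} we may also assume $[g]\le t_0Y$.

Since the form is unimodular, its Hodge star sends $W_1\wedge W_2$ to the exterior product of a basis of $L^\perp\cap\MM$. Up to signs, it exchanges $P_+$ with $P_-$ and permutes the mixed components. So $L^\perp\cap\MM$ has the same rescaled covolume $v$. If $L^\perp\cap\KK$ contained only multiples of $U$, Minkowski's second theorem would give $v\gg\|U\|\ge|U_+|/Y$, contrary to \eqref{small}. Hence $L^\perp\cap\KK$ spans a plane and has $O(1/v)$ elements.

All the remaining pairs thus lie in sets $(L^\perp\cap\KK)\times(L\cap\KK)$ of cardinality $\ll v^{-2}\ll Y^2/[g]^2$. By \eqref{fg}, each $g$ comes from at most $6r(-\det g)$ lattices $L$. Lemma \ref{rsum} shows that there are $O(Y^2)$ such pairs. \hfill$\square$

\begin{thm}\label{noncm}
If $S$ has no complex multiplication, the set of $n$ for which every minimal partition consists of $n$ translates of a convex hexagon has positive upper density. If $\tau$ is Diophantine, it has positive lower density. In particular the same holds for $\GG$.
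\end{thm}

\emph{Proof:} Fix $0<t<\min(1/2,\sqrt\delta)$ and let $Y$ be large and satisfy \eqref{good}. By Minkowski's theorem, there are $\gg Y^2$ maps $M\in\MM$ with $\|M\|\le t$. By Lemma \ref{pairs}, applied to $M-M'$ and $M+M'$, only $O(Y^2)$ pairs of them have equal determinants. The Cauchy-Schwarz inequality shows that their determinants take $\gg Y^2$ distinct values $n$, all in $[0,Y^2]$. Each positive value satisfies $\mu_n\le t^2<\delta$. So Theorems \ref{gap} and \ref{structure} apply to all but a bounded number of them. We conclude by Lemma \ref{scales}. \hfill$\square$

\section{Conclusions}

Geodesic minimal partitions exist for infinitely many $n$ only on flat tori. For large $n$ they are lattice honeycombs, of length exactly $12^{1/4}\sqrt{n+\mu_n}$. Whether they occur with density zero is decided by complex multiplication. On the square and hexagonal tori, for almost every $n$, each minimal partition has a curved side and a cell which is not a six-sided disc. A numerical search restricted to hexagonal cells would almost always miss the optimum there, which supports the use of methods like that of \cite{bo}, where the topology is left free.

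Two points remain open. The constant $\delta$ comes from a compactness argument, and we have not made it explicit. Without complex multiplication, we have not determined whether $\GG$ has a density for Diophantine $\tau$, nor whether its upper density is always less than one.

\end{document}
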